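# SPECTRAL MOMENT REPAIR AND THE ACCURACY OF THE MOMENT METHOD UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The usual way to bound a probability under $r$-wise independence is to majorize the event by a sum of squares and take expectations. We determine the worst-case accuracy of this moment method over all events on $K$ bits, for every fixed order and bounded biases. Under pairwise independence it is asymptotically exact for every rare event, uniformly in $K$. At order $r$ it overestimates by a factor $O(K^{(d-1)/2})$, where $d=\lfloor r/2\rfloor$, and fair bits attain this factor. A dimension-free guarantee therefore holds exactly when $r\le3$. Both results rest on an existence theorem: a perturbation of the first $r$ Gaussian cumulants is realized by a random vector with bounded coordinates whenever its matrix unfoldings have small operator norm. This replaces the Frobenius norm by an operator norm in the repair of approximate independence, a gain of up to $\sqrt K$. We also find the largest compatible mass of a random set up to constants, and give a polynomial-size semidefinite program for the pairwise risk of any decision tree.

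## 1 INTRODUCTION

Low-order moments of a random bit vector do not determine the probability of an event. An audit, or a derandomized analysis, must control the largest probability that those moments allow. Upper bounds commonly come from Chebyshev's inequality and its higher-degree versions. Lower bounds need a nonnegative law that charges the event and has exactly the required moments.

Anonymous (2026) meet this existence problem when auditing verifier-guided selection. Their statistical lower bounds require one $r$-wise independent law under which a prescribed cylinder is heavy at each of $L$ scales. They observe that the squared Fourier error of the natural candidate grows with $L$, which defeats the general repair theorem. A quadrature construction tailored to their cylinders removes the error. They also ask for compact descriptions of the compatible laws.

We study the general question: which rare events can be heavy under one compatible law, and does the moment method detect the answer? Our first result shows that Fourier energy is the wrong measure of difficulty above half the moment order. There an operator norm controls the cost of repair (Theorems 1 and 2). This determines the worst-case loss of the moment method at every order (Theorems 3 and 4). At order two the loss disappears for rare events (Theorem 5). The simultaneous cylinders follow from a row-sum bound, with arbitrary subcubes in place of the original patterns (Corollary 6).

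### 1.1 RELATED WORK

Repair of approximate independence was studied by Alon et al. (2003; 2007), and for product spaces by Rubinfeld & Xie (2013). The closest result is Theorem 1.1 of O'Donnell & Zhao (2018). It makes a law $r$-wise uniform by adding a measure of mass $e^r$ times the Euclidean norm of its Fourier coefficients of orders $1,\dots,r$. Theorem 2 keeps their mixture formulation and weakens the norm. Our dependence on $r$ is worse than theirs.

The moment method for limited independence is developed by Schmidt et al. (1995). Its sharpness has been analyzed for particular symmetric events, including the all-ones event (Peled et al., 2011; Benjamini et al., 2012) and tails of sums (Bun & Steinke, 2015). For unrestricted real vectors with two given moments, semidefinite Chebyshev bounds are exact (Bertsimas & Popescu, 2005; Vandenberghe et al., 2007). Their extremal laws need not be supported on bits. Theorem 5 shows that this support constraint is asymptotically free for rare events.

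Blekherman (2006) separates nonnegative forms of degree $2d$ from sums of squares by a factor of order $K^{(d-1)/2}$ in volume radius. Theorem 3 finds the same exponent for a worst-case domination problem. For $r>2$, Alon et al. (2007) show that a random set of order $K^{r-1}/\delta^2$ strings is $\delta$-far from $r$-wise uniformity. Theorem 4 gives the matching upper bound.

## 2 PROBLEM BACKGROUND: FROM MOMENTS TO POSITIVE COMPLETION

Consider $K=2^L$ fair signs. For $1\le h\le L$, put mass $2^{-h}$ on the law that fixes the first $2^h$ signs to $+1$ and leaves the others uniform. The resulting measure has pair moments of order $1/\max(i,j)$. Their matrix has Frobenius norm of order $\sqrt L$, while Hardy's inequality bounds its operator norm by a constant. A repair priced by the first norm dilutes every cylinder by $\sqrt L$. A repair priced by the second loses only a constant.

In general, fix $r\ge2$, $d=\lfloor r/2\rfloor$ and $0<p_0\le1/2$. Bit $X_i$ has mean $p_i\in[p_0,1-p_0]$, and $z_i=(X_i-p_i)/\sqrt{p_i(1-p_i)}$. Assignments are then the vertices of a box $\mathcal B=\prod_i\mathcal B_i$ with

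$$[-\sigma,\sigma]^K\subseteq\mathcal B\subseteq[-1/\sigma,1/\sigma]^K,\qquad \sigma=\sqrt{p_0/(1-p_0)}.$$

For $v\in\mathcal B$, let $U_v$ be the product law on assignments with mean $v$. Put $U=U_0$ and $\tilde v=(1,v)$. The *rounding* of a measure $\nu$ on $\mathcal B$ is $\bar\nu=\int U_v\,d\nu(v)$. It preserves all multilinear moments.

Let $\Pi$ set to zero every tensor entry with a repeated index. A nonnegative measure $\mu$ has mass $|\mu|$ and moment tensors

$$A_j(\mu)=\Pi\int z^{\otimes j}\,d\mu .$$

The class $\mathcal U_r$ of $r$-wise independent laws consists of the probability laws on assignments with $A_1=\dots=A_r=0$.

For a loss $\theta\ge0$ on assignments, define the worst risk and the moment bound

$$R_r(\theta)=\max_{P\in\mathcal U_r}\mathbb E_P\theta,\qquad S_D(\theta)=\inf\Big\{\mathbb E_U\sum_l f_l^2:\ \deg f_l\le D,\ \sum_l f_l^2\ge\theta\Big\}.$$

Events are identified with their indicators. Clearly $R_r\le S_d$. The bound $S_d$ optimizes over all sums of squares whose expectation the moments determine.

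Call $\mu\ge0$ *$D$-admissible* if $\int f^2d\mu\le\mathbb E_Uf^2$ for every $f$ of degree at most $D$. Semidefinite duality gives

$$S_D(\theta)=\max\Big\{\int\theta\,d\mu:\ \mu\text{ is }D\text{-admissible}\Big\},\tag{1}$$

because $U/2$ is strictly feasible and the admissible set is compact. The accuracy of the moment method is thus a completion problem: how much of an admissible measure fits under one law in $\mathcal U_r$?

Unless stated otherwise, positive constants $c,C$ depend only on $r$ and $p_0$.

## 3 UNFOLDING NORMS AND POSITIVE REPAIR

An *unfolding* of a tensor is the matrix obtained by splitting its index positions into two nonempty groups. Let $\|A\|_{\mathrm u}$ be the largest operator norm of an unfolding, and let $\|A\|_{\mathrm F}$ be the Euclidean norm of the entries. Then

$$\|A\|_{\mathrm u}\le\|A\|_{\mathrm F}\le\sqrt K\,\|A\|_{\mathrm u}.$$

Write $\kappa_j(Y)$ for the $j$th cumulant tensor of a random vector.

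**Theorem 1 (Bounded realization of cumulants).** *For every $r\ge2$ there are $c_r,M_r>0$ with the following property. For every $K$ and all symmetric $B_j\in(\mathbb R^K)^{\otimes j}$ with $\|B_j\|_{\mathrm u}\le c_r$, $2\le j\le r$, some centered random vector $Y\in[-M_r,M_r]^K$ satisfies*

$$\kappa_2(Y)=I+B_2,\qquad \kappa_j(Y)=B_j\quad(3\le j\le r).$$

The proof perturbs a Gaussian vector by a polynomial field, which changes the cumulants as required to first order. The remaining terms are connected tensor networks. Each such network factors into a product of unfoldings, so no power of $K$ appears. Clipping makes the coordinates bounded, and Gaussian smoothing makes the clipping error summable in the same norm. A fixed point removes the residual. Appendix A gives the details.

For a sequence $A=(A_1,\dots,A_r)$ put

$$\Delta_r(A)=\max\Big\{\max_{j\le d}\|A_j\|_{\mathrm F},\ \max_{d<j\le r}\|A_j\|_{\mathrm u}\Big\}.$$

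Write $\Delta_r(\mu)$ when $A_j=A_j(\mu)$.

**Theorem 2 (Spectral repair).**

*(a) If the tensors $A_j=\Pi A_j$ are symmetric and $\Delta_r(A)\le c$, then some probability law $Q$ on assignments has $A_j(Q)=A_j$ for all $j\le r$.*

*(b) For every nonnegative measure $\mu$ on assignments there is $P\in\mathcal U_r$ with*

$$\mu\le\big(|\mu|+C\Delta_r(\mu)\big)P\qquad\text{pointwise}.\tag{2}$$

*In particular, a probability law $\mu$ is within total variation $C\Delta_r(\mu)$ of $\mathcal U_r$.*

The change of norm at $d$ is necessary in part (a). Suppose $j\le d$ and $A_j(Q)$ is the only nonzero tensor through order $r$. Put $f=\sum_{|S|=j}(\mathbb E_Qz_S)z_S$, where $z_S=\prod_{i\in S}z_i$. With norms taken under $U$, hypercontractivity gives

$$\|f\|_2^4=(\mathbb E_Qf)^2\le\mathbb E_Qf^2=\mathbb E_Uf^2(1+f)\le\|f\|_2^2+C\|f\|_2^3 .$$

Hence $\|A_j(Q)\|_{\mathrm F}\le C$.

## 4 THE MOMENT METHOD AND ITS WORST-CASE LOSS

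Admissibility at degree $d$ bounds the balanced unfoldings of the moment tensors. Repair also involves the unbalanced ones. The next theorem shows that this difference accounts for the whole worst-case loss.

**Theorem 3 (Accuracy of the moment method).** *For every $K$ and every $\theta\ge0$,*

$$R_r(\theta)\le S_d(\theta)\le CK^{(d-1)/2}R_r(\theta).\tag{3}$$

*More generally, for $d\le D\le2d-1$,*

$$S_D(\theta)\le CK^{(2d-1-D)/2}R_r(\theta).\tag{4}$$

*For fair bits, each such $D$ and all large $K$, some event attains (4) up to a constant factor.*

Taking $\theta$ to be a polynomial gives an algebraic form of (3). Every nonnegative polynomial of degree $r$ on the cube lies below a sum of squares of degree $2d$ whose mean is at most $CK^{(d-1)/2}$ times its own. At the other end, (4) says that admissibility at degree $2d-1$ suffices for a dimension-free completion. No smaller degree does.

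Random sets give the extremal events.

**Theorem 4 (Random sets).** *Take fair bits and fix $D\ge1$. Let $E$ consist of $N\ge1$ independent uniform assignments. For all large $K$, with probability at least $9/10$,*

$$R_r(E)\asymp\min\Big\{1,\ \frac N{K^d},\ \sqrt{\frac N{K^{2d-1}}}\Big\},\qquad S_D(E)\asymp\min\Big\{1,\frac N{K^D}\Big\}.\tag{5}$$

*The constants and the threshold for $K$ depend only on $r,D$. Moreover, the empirical law of the sample has expected total variation distance at most $C\sqrt{K^{r-1}/N}$ from $\mathcal U_r$.*

For example, every four-wise independent law gives mass $O(K^{-1/2})$ to a typical set of $K^2$ points, and some law attains this order. No sum of squares of degree four certifies that the mass tends to zero. For $K\le N\le K^d$, the ratio $S_d(E)/R_r(E)$ has order $\sqrt{N/K}$. The method therefore fails on rare events too, once $r\ge4$. Appendix C proves both theorems.

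## 5 COMPUTING AND CERTIFYING A PAIRWISE RISK

A *selector* is a map $T$ from assignments onto a set $\mathcal T$ of records whose fibers are subcubes. Decision trees are selectors, as are the top-$b$ rules of Anonymous (2026). Let $\mathcal B^t$ be the convex hull of the fiber of $t$. Define

$$\mathcal S_T=\Big\{q\in\mathbb R_+^{\mathcal T}:\ \sum_tq_t\tilde v_t\tilde v_t^\top\preceq I\ \text{ for some }v_t\in\mathcal B^t\Big\}.$$

This set has a compact semidefinite description. Let the matrix $V$ have columns $q_t\tilde v_t$. The conditions $v_t\in\mathcal B^t$ are linear in $(q,V)$, and the remaining condition is

$$\begin{pmatrix}I&V\\V^\top&\operatorname{diag}q\end{pmatrix}\succeq0 .$$

The matrix has size $K+1+|\mathcal T|$. Put $\omega(m)=\sqrt{m\log(e/m)}$ for $0<m\le1$.

**Theorem 5 (Asymptotic exactness at order two).** *For every selector, $\mathcal S_T$ contains the record law of every $P\in\mathcal U_2$. Conversely, if $q\in\mathcal S_T$ has total mass $m>0$, then one $P\in\mathcal U_2$ satisfies*

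$$q_t\le\big(1+C\omega(m)\big)P(T=t)\qquad(t\in\mathcal T).\tag{6}$$

*Consequently, for a nonzero record loss $\theta\ge0$ and $m_\theta=R_2(\{\theta>0\})$,*

$$R_2(\theta)\le\max_{q\in\mathcal S_T}q^\top\theta\le\big(1+C\omega(m_\theta)\big)R_2(\theta).\tag{7}$$

For the identity selector, the middle term is $S_1(\theta)$ by (1). Hence

$$S_1(E)/R_2(E)\longrightarrow1\qquad\text{as }R_2(E)\to0,$$

uniformly over all dimensions, all events and all bias vectors in $[p_0,1-p_0]^K$.

For a top-$b$ rule with fixed $b$, the program has size polynomial in $K$. Records of depth greater than $k$ have compatible mass $O(1/k)$ (Anonymous, 2026, Eq. (6)). The program therefore computes the worst risk of any loss on these records with relative error $O(\sqrt{\log k/k})$. Appendix D contains the proof of Theorem 5.

## 6 SIMULTANEOUS CYLINDERS WITH ARBITRARY PATTERNS

At every order, one matrix inequality of size $K+1$ is sufficient for simultaneous realization.

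**Corollary 6 (Simultaneous subcubes).**

*(a) Let finitely many $v_a\in\mathcal B$ and $w_a\ge0$ satisfy*

$$\sum_aw_a|\tilde v_a|^{2d-2}\,\tilde v_a\tilde v_a^\top\preceq I.\tag{8}$$

*Then some $P\in\mathcal U_r$ satisfies $P\ge c\sum_aw_aU_{v_a}$.*

*(b) Let the subcube $E_a$ fix $k_a\ge1$ bits, and suppose $\sum_{a:k_a\ge k}w_a\le k^{-d}$ for all $k\ge1$. Then one $P\in\mathcal U_r$ has $P(E_a)\ge cw_a$ for every $a$.*

Taking $k_h=2B2^h$ and $w_h=k_h^{-d}/2$ recovers the general-order statement in Theorem 1 of Anonymous (2026). No lower bound on the block size $B$ is needed, and the fixed positions and patterns are arbitrary.

For top-$b$ rules, their Eq. (6) shows that a tail bound of order $k^{-d}$ is necessary. Part (b) shows that, up to constants, it is the only obstruction to dominating a given vector of record masses.

## 7 CONCLUSION AND OUTLOOK

Above half the moment order, operator norms of unfoldings suffice for positive completion. It follows that Chebyshev's method is asymptotically exact for rare events under pairwise independence, and accurate up to a constant at order three. From order four onward its worst loss is the power $K^{(d-1)/2}$.

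We have not optimized the dependence on $r$, and the fixed-point argument does not give an efficient sampler. We do not know the optimal error term in (7). At order four, it remains open whether a different polynomial-size relaxation can achieve a constant factor for all selectors.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently refereed.

## REPRODUCIBILITY STATEMENT

Appendices A–D contain the proofs. No statement depends on a numerical computation.

## APPENDIX

Appendix A realizes prescribed cumulants. Appendix B transfers the result to bits and treats subcubes. Appendix C analyzes the moment method at general order. Appendix D proves the sharp pairwise completion.

**Contribution provenance.** The new steps are the dimension-free control of the clipping error in the unfolding norm, the resulting exact realization, and the completions built from it. Several ingredients are older.

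- Matching cumulants by a polynomial in a Gaussian variable goes back to Cornish & Fisher (1938).
- Small contractions and unfoldings imply approximate normality (Nualart & Peccati, 2005; De & Servedio, 2014).
- Mingo & Speicher (2012) bound graph sums by writing them as operator products, as we do in Lemma 7.
- Truncation with an error that is small in the original norm appears in proofs of Grothendieck's inequality (Vershynin, 2018, Section 3.5).
- For fair bits and $r=2$, Theorem 2(a) can also be obtained from the sine transform and sign rounding of Krivine (1979).
- The reflection in Lemma 9(iii) adapts the odd-order correction of Anonymous (2026).

**Notation.** We write $|\cdot|$ for the Euclidean norm of a vector, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm.

## A BOUNDED REALIZATION OF CUMULANTS

Constants in this appendix depend only on $r$.

### A.1 Hermite identities

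Let $g$ be standard Gaussian in $\mathbb R^K$. Define symmetric tensors $H_k=H_k(g)$ by

$$e^{\langle t,g\rangle-|t|^2/2}=\sum_{k\ge0}\langle t^{\otimes k},H_k\rangle/k!.\tag{9}$$

For a square-integrable field $F:\mathbb R^K\to\mathbb R^K$, put $F^{[k]}=\mathbb E[F\otimes H_k]$. This tensor has one *output* index and $k$ symmetric *Hermite* indices. A field is *pure of degree $k$* if its other coefficients vanish. We use five standard facts (Janson, 1997; Peccati & Taqqu, 2011).

**(H1)** The expansion $F=\sum_k\langle F^{[k]},H_k\rangle/k!$ is orthogonal. For a tensor $b$ of order $k$, $\|\langle b,H_k\rangle\|_2\le\sqrt{k!}\,\|b\|_{\mathrm F}$, with equality if $b$ is symmetric.

**(H2)** For symmetric $a,b$ of orders $s,n$, with $\otimes_h$ contracting $h$ pairs of indices,

$$\langle a,H_s\rangle\langle b,H_n\rangle=\sum_hh!\binom sh\binom nh\langle a\otimes_hb,H_{s+n-2h}\rangle.$$

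**(H3)** For polynomial fields and $j\ge2$, the joint cumulant tensor is

$$\kappa(F_1,\dots,F_j)=\sum_m\frac{\mathrm{Net}_m}{\prod_{a<b}m_{ab}!}.$$

The sum is over connected loopless multigraphs on $\{1,\dots,j\}$, with edge multiplicities $m_{ab}$ and degrees $k_a$. The tensor $\mathrm{Net}_m$ places $F_a^{[k_a]}$ at vertex $a$, contracts Hermite indices along the edges, and leaves the output indices free.

**(H4)** A real polynomial of degree $k$ satisfies $\|f\|_q\le(q-1)^{k/2}\|f\|_2$ for $q\ge2$.

**(H5)** With $g'$ an independent copy of $g$, the operator $\mathsf O_\rho F(g)=\mathbb E_{g'}F(\rho g+\sqrt{1-\rho^2}\,g')$ multiplies $F^{[k]}$ by $\rho^k$.

Define the seminorm

$$\mathsf N(F)=\sum_{k\ge1}r^k\,\|F^{[k]}\|_{\mathrm u}/\sqrt{k!}.$$

### A.2 Connected networks

**Lemma 7 (Cumulant bound).** *If $2\le j\le r$ and each $\mathsf N(F_a)$ is finite, then $\|\kappa(F_1,\dots,F_j)\|_{\mathrm u}\le\prod_a\mathsf N(F_a)$.*

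*Proof.* First take polynomial fields. Fix a connected multigraph $m$ and a split of its vertices into nonempty sets $\mathcal I,\mathcal O$. List $\mathcal I$ in order of decreasing graph distance to $\mathcal O$. Then list $\mathcal O$ in order of increasing distance to $\mathcal I$. By following shortest paths, every vertex of $\mathcal I$ has a later neighbor, and every vertex of $\mathcal O$ has an earlier one.

At vertex $a$, call an edge index incoming if it leads to an earlier vertex. Call the free index incoming if $a\in\mathcal I$. All other indices at $a$ are outgoing. Both groups are nonempty, so they define an unfolding of $F_a^{[k_a]}$.

Apply these unfoldings in the listed order, each tensored with the identity on the other open indices. Their product is the $\mathcal I$-to-$\mathcal O$ unfolding of $\mathrm{Net}_m$. Thus

$$\|\mathrm{Net}_m\|_{\mathrm u}\le\prod_a\|F_a^{[k_a]}\|_{\mathrm u}.$$

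By (H3), the cumulant has norm at most

$$\sum_m\prod_a\frac{\|F_a^{[k_a]}\|_{\mathrm u}}{\sqrt{k_a!}}\Big(\frac{k_a!}{\prod_{b\ne a}m_{ab}!}\Big)^{1/2}.$$

Drop the square roots on the multinomial coefficients and the constraint $m_{ab}=m_{ba}$. The sum then factors over $a$. The coefficients of degree $k$ sum to $(j-1)^k\le r^k$, which gives the bound.

For a general field, each row of an unfolding has Euclidean norm at most its operator norm. By (H1) and (H4), the degree-$k$ part of each coordinate has $L^r$ norm at most $r^k\|F^{[k]}\|_{\mathrm u}/\sqrt{k!}$. The Hermite truncations therefore converge in $L^r$, and their cumulants converge. □

### A.3 The clipping error

Let $\operatorname{clip}_M$ project each coordinate onto $[-M,M]$.

**Lemma 8 (Clipping).** *Let $W$ be a centered polynomial field of degree at most $r-1$, with $\|W^{[k]}\|_{\mathrm u}\le R$ for all $k\ge1$. Put $\Psi=W-\operatorname{clip}_MW$. Then*

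$$\|\Psi^{[k]}\|_{\mathrm u}\le CR^{3/2}M^{-1/2}\,7^k\sqrt{k!}\qquad(k\ge1).$$

*Proof.* Almost everywhere, the Jacobian of $\Psi$ is

$$J=\chi\,\nabla W,\qquad \chi=\operatorname{diag}\big(\mathbf 1\{|W_i|>M\}\big).$$

We bound its two factors on pure fields.

Let $v$ be pure of degree $n$, so $v_l=\langle b_l,H_n\rangle$ with symmetric $b_l$ and $\|v\|_2=\sqrt{n!}\,\|b\|_{\mathrm F}$. We have

$$\partial_lW_i=\sum_{s=0}^{r-2}\langle W^{[s+1]}_{i,l,\cdot},H_s\rangle/s!.$$

Expand $(\nabla W)v$ by (H2). The term indexed by $(s,h)$ contracts $W^{[s+1]}$ with $b$ along $l$ and $h$ further indices. The output index $i$ stays free. This applies an unfolding of $W^{[s+1]}$ to $b$, so the result has Frobenius norm at most $R\|b\|_{\mathrm F}$. By (H1), the term has $L^2$ norm at most

$$C(n+1)^h\sqrt{(n+s)!}\,R\|b\|_{\mathrm F}\le C(n+r)^{2r}R\|v\|_2 .$$

There are at most $r^2$ terms. Hence $\|(\nabla W)v\|_2\le CR\,2^n\|v\|_2$.

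Next let $u$ be pure of degree $n'$. Since $\mathbb EW_i^2\le\sum_{k\ge1}R^2/k!\le2R^2$, Chebyshev's inequality and (H4) give

$$\|\chi u\|_2^2\le\sum_i\Pr(|W_i|>M)^{1/2}\|u_i\|_4^2\le\frac{\sqrt2R}{M}\,3^{n'}\|u\|_2^2 .$$

For pure fields of degrees at most $k$, we conclude that

$$|\mathbb E\langle u,Jv\rangle|\le L_k\|u\|_2\|v\|_2,\qquad L_k=CR^{3/2}M^{-1/2}(2\sqrt3)^k.\tag{10}$$

Up to transposition, an unfolding of $\Psi^{[k]}$ has rows $(i,\alpha)$ and columns $(l,\beta)$. Here $i$ is the output index, and $\alpha,\beta$ are tuples of lengths $a,a'$ with $a+a'=k-1$. Gaussian integration by parts writes its entry as $\mathbb E[J_{il}H_{a+a'}[\alpha,\beta]]$.

The generating function (9) at $t+t'$ is the product of its values at $t$ and $t'$, times $e^{-\langle t,t'\rangle}$. Comparing coefficients gives

$$H_{a+a'}[\alpha,\beta]=\sum_\pi(-1)^{|\pi|}\delta_\pi\,H_{a-|\pi|}[\alpha']\,H_{a'-|\pi|}[\beta'].$$

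The sum is over partial matchings between the positions of $\alpha$ and those of $\beta$. The factor $\delta_\pi$ requires matched indices to agree, and $\alpha',\beta'$ are the unmatched indices.

A matching of size $h$ contributes, up to sign, an identity matrix tensored with the matrix $\mathbb E[J_{il}H_{a-h}[\alpha']H_{a'-h}[\beta']]$. Test the latter on unit vectors $x,y$, and put

$$u_i=\sum_{\alpha'}x_{i\alpha'}H_{a-h}[\alpha'],\qquad v_l=\sum_{\beta'}y_{l\beta'}H_{a'-h}[\beta'].$$

By (10) and (H1), its norm is at most $L_k\sqrt{(a-h)!(a'-h)!}$. The unfolding therefore has norm at most

$$L_k\sum_h\binom ah\binom{a'}h\,h!\sqrt{(a-h)!(a'-h)!}\le L_k\sqrt{a!\,a'!}\binom{a+a'}a\le L_k2^k\sqrt{k!}.$$

Finally, $4\sqrt3<7$. □

### A.4 Proof of Theorem 1

Let $0<\epsilon\le1\le M$, to be chosen below. Let $\mathcal G$ be the compact convex set of sequences $\Gamma=(\Gamma_2,\dots,\Gamma_r)$ of symmetric tensors with $\|\Gamma_j\|_{\mathrm u}\le\epsilon$. For $\Gamma\in\mathcal G$ define

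$$V=\sum_{j=2}^r\langle\Gamma_j,H_{j-1}\rangle/j!.$$

Then $V^{[j-1]}=\Gamma_j/j$ and $\mathsf N(V)\le C\epsilon$. The identity field has $\mathsf N(g)=r$.

Put $\rho=1/(14r)$. Let $W$ be the polynomial field with $\mathsf O_\rho W=g+V$. By (H5), it satisfies the hypothesis of Lemma 8 with $R=2\rho^{-r}$. Define

$$Y_\Gamma=\mathsf O_\rho(\operatorname{clip}_MW)=g+V-\mathsf O_\rho\Psi .$$

Since $\mathsf O_\rho$ is an average, $Y_\Gamma\in[-M,M]^K$. Lemma 8 gives

$$\mathsf N(\mathsf O_\rho\Psi)\le CM^{-1/2}\sum_{k\ge1}(7r\rho)^k=CM^{-1/2}.$$

Expand $\kappa_j(Y_\Gamma)$ multilinearly. In $\kappa(V,g,\dots,g)$, each $g$-vertex must have degree one. The only connected graph is then the star centered at $V$, with value $\Gamma_j/j$. The $j$ placements of $V$ sum to $\Gamma_j$. Every remaining term, other than $\kappa_j(g)$, contains $V$ at least twice or $\mathsf O_\rho\Psi$ at least once. By Lemma 7,

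$$\kappa_j(Y_\Gamma)=\kappa_j(g)+\Gamma_j+\mathcal E_j(\Gamma),\qquad \|\mathcal E_j(\Gamma)\|_{\mathrm u}\le C(\epsilon^2+M^{-1/2}).$$

The identity shows that $\mathcal E_j(\Gamma)$ is symmetric. It is continuous in $\Gamma$ by bounded convergence.

Choose $\epsilon$ and then $M$ so that the error bound is at most $\epsilon/2$. Put $c_r=\epsilon/2$. The map $\Gamma\mapsto B-\mathcal E(\Gamma)$ sends $\mathcal G$ into itself, so Brouwer's theorem gives a fixed point. There $\kappa_j(Y_\Gamma)=\kappa_j(g)+B_j$ for $2\le j\le r$. Subtract the mean and take $M_r=2M$. □

## B POSITIVE REPAIR ON THE CUBE

### B.1 Proof of Theorem 2

(a) Put $\tau=\sigma/(M_r+1)$ and $A'_j=2\tau^{-j}A_j$. We realize the high and low orders separately.

For the high orders, apply Theorem 1 with $B_j=A'_j\mathbf 1\{j>d\}$ to obtain $Y$. A moment on distinct indices is a sum, over set partitions, of products of cumulants. On distinct indices, every cumulant of order at most $d$ vanishes. Two larger blocks would need $2d+2>r$ indices. Therefore

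$$\Pi\,\mathbb EY^{\otimes j}=A'_j\mathbf 1\{j>d\}\qquad(j\le r).$$

For the low orders, put $A''_j=A'_j\mathbf 1\{j\le d\}$ and form the corresponding cumulants

$$B_j=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\bigotimes_{S\in\pi}A''_{|S|}\qquad(1\le j\le r).$$

Here $\pi$ ranges over partitions of the $j$ positions, and each factor occupies its block. These tensors are symmetric. The Frobenius norm is multiplicative under tensor products, so $\|B_j\|_{\mathrm F}\le\min(1,c_r)$ if $c$ is small.

Apply Theorem 1 to $B_2,\dots,B_r$ and add the constant vector $B_1$. The resulting $Y'$ lies in $[-M_r-1,M_r+1]^K$ and has cumulants $B_j$ on distinct indices. Möbius inversion gives $\Pi\,\mathbb EY'^{\otimes j}=A''_j$ for $j\le r$.

Both $\tau Y$ and $\tau Y'$ lie in $\mathcal B$. The rounding of their equal mixture has moment tensors $\tau^jA'_j/2=A_j$.

(b) The case $\Delta_r(\mu)=0$ is immediate. Otherwise put $w=\Delta_r(\mu)/c$ and use (a) to find $Q$ with $A_j(Q)=-A_j(\mu)/w$. Then $P=(\mu+wQ)/(|\mu|+w)$ belongs to $\mathcal U_r$ and satisfies (2). If $|\mu|=1$, its total variation distance from $\mu$ is at most $w$. □

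### B.2 Three reductions

**Lemma 9.**

*(i) A tensor of order $j$ satisfies $\|\Pi A\|_{\mathrm u}\le2^{\binom j2}\|A\|_{\mathrm u}$.*

*(ii) Let $e_a$ be unit vectors and $\lambda_a\ge0$. If $Z_s$ has columns $\sqrt{\lambda_a}\,e_a^{\otimes s}$, then $\|Z_s\|\le\|Z_1\|$ for $s\ge1$.*

*(iii) For every $P\in\mathcal U_{2d}$ there is $P'\in\mathcal U_{2d+1}$ with $P'\ge cP$.*

*Proof.* (i) For independent fair signs, $\mathbf 1\{i_a=i_b\}=\mathbb E\varepsilon_{i_a}\varepsilon_{i_b}$. Multiplying entries by $\varepsilon_{i_a}\varepsilon_{i_b}$ only changes signs of rows and columns of an unfolding. Hence each factor $1-\mathbf 1\{i_a=i_b\}$ at most doubles the norm.

(ii) The matrix $\|Z_1\|^2I-Z_s^\top Z_s$ is the entrywise product of $\|Z_1\|^2I-Z_1^\top Z_1$ and $(\langle e_a,e_b\rangle^{s-1})_{a,b}$. Both are positive semidefinite, so the Schur product theorem applies.

(iii) For $z\sim P$, the vector $-\sigma^2z$ lies in $\mathcal B$. The rounding $P^-$ of its law has $A_j(P^-)=(-\sigma^2)^jA_j(P)$. With $w=\sigma^{4d+2}$, take $P'=(wP+P^-)/(1+w)$. □

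### B.3 Proof of Corollary 6

By Lemma 9(iii), assume $r=2d$.

(a) Put $\mu=\sum_aw_aU_{v_a}$, $e_a=\tilde v_a/|\tilde v_a|$ and $\lambda_a=w_a|\tilde v_a|^{2d}$. Condition (8) says that $\|Z_1\|\le1$. Since $|\tilde v_a|\ge1$, its first diagonal entry gives $|\mu|\le1$.

The tensor $A_j(\mu)$ is obtained from $\tilde A_j=\sum_aw_a\tilde v_a^{\otimes j}$ by restricting the indices and applying $\Pi$. For $j\le2d$, each unfolding of $\tilde A_j$ has the form

$$Z_s\operatorname{diag}(|\tilde v_a|^{j-2d})Z_{j-s}^\top$$

and so has norm at most one. For $j\le d$, we have $\tilde A_j=Z_jy$ with $y_a=\sqrt{w_a}\,|\tilde v_a|^{j-d}$ and $|y|\le1$. Lemma 9 gives $\Delta_{2d}(\mu)\le C$. Now apply (2).

(b) Let $v_a$ take the prescribed values on the fixed coordinates of $E_a$ and vanish elsewhere. Then $U_{v_a}(E_a)=1$ and $|\tilde v_a|^2\asymp k_a$. Also $|\langle\tilde v_a,\tilde v_b\rangle|\le C\min(k_a,k_b)$. With $h_a=\lfloor\log_2k_a\rfloor$, it follows that

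$$|\langle e_a,e_b\rangle|\le C2^{-|h_a-h_b|/2},\qquad \sum_{b:h_b=h}\lambda_b\le C .$$

The matrix $(\langle e_a,e_b\rangle\lambda_b)_{a,b}$ thus has bounded absolute row sums. Its nonzero eigenvalues are those of $Z_1^\top Z_1$. Hence (8) holds after the weights are divided by a constant. □

## C THE MOMENT METHOD AT GENERAL ORDER

### C.1 Proof of Theorem 3

By Lemma 9(iii), it suffices to prove (4) for $r=2d$. Let $\mu$ attain the maximum in (1). Testing $f=1$ gives $|\mu|\le1$.

For a tensor $a$ of order $s\le D$, put $f_a(z)=\langle a,\Pi z^{\otimes s}\rangle$. Admissibility gives

$$\int f_a^2\,d\mu\le\mathbb E_Uf_a^2\le s!\,\|a\|_{\mathrm F}^2.\tag{11}$$

Since $\langle a,A_j(\mu)\rangle=\int f_a\,d\mu$, it follows that $\|A_j(\mu)\|_{\mathrm F}\le\sqrt{j!}$ for $j\le d$.

Consider an unfolding with group sizes $1\le s\le t$ and $s+t=j\le2d$. Then $s\le D$ and $t\le2d-1$. Put $t'=\min(t,D)$ and

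$$\tilde A=\int(\Pi z^{\otimes s})\otimes(\Pi z^{\otimes t'})\otimes z^{\otimes(t-t')}\,d\mu,\qquad A_j(\mu)=\Pi\tilde A .$$

Take tensors $a,b$ of orders $s,t$ and unit Frobenius norm. Let $b_\gamma$ be the slices of $b$ obtained by fixing its last $t-t'$ indices. Since $|z|^2\le K/\sigma^2$, Cauchy–Schwarz and (11) give

$$|\langle\tilde A,a\otimes b\rangle|\le\int|f_a|\,|z|^{t-t'}\Big(\sum_\gamma f_{b_\gamma}^2\Big)^{1/2}d\mu\le CK^{(t-t')/2}.$$

The proof of Lemma 9(i) applies to each unfolding separately. Therefore $\Delta_{2d}(\mu)\le CK^{(2d-1-D)/2}$. By (2), some $P\in\mathcal U_{2d}$ satisfies $\mu\le CK^{(2d-1-D)/2}P$. Integrating $\theta$ proves (4), and $D=d$ gives (3).

For sharpness, take $N=K^D$ in Theorem 4. □

### C.2 Proof of Theorem 4

Write the sample as $x_1,\dots,x_N\in\{\pm1\}^K$ and put $\mu=\sum_a\delta_{x_a}$. Constants may also depend on $D$. We choose them so that each of the three random estimates in (5) proved below fails with probability at most $1/30$.

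**Lower bound on the risk.** We claim that, for every $r\ge2$,

$$\mathbb E\Delta_r(\mu)\le CK^{(r-1)/2}(\sqrt N+\sqrt K).\tag{12}$$

For $j<r$, this follows from $\mathbb E\|A_j(\mu)\|_{\mathrm F}^2\le NK^j$. The sub-Gaussian covariance bound (Vershynin, 2018, Theorem 4.7.1) gives

$$\mathbb E\Big\|\sum_ax_ax_a^\top-NI\Big\|\le C(\sqrt{NK}+K).\tag{13}$$

This settles $r=2$.

For $r\ge3$, the summands of $A_r(\mu)$ are independent and centered. By symmetrization and Lemma 9(i), it suffices to bound

$$Z=\sum_a\varepsilon_a\,x_a^{\otimes s}(x_a^{\otimes t})^\top,\qquad s+t=r,\quad1\le s\le t,$$

where the $\varepsilon_a$ are independent fair signs. Note that $t\ge2$. Write $ZZ^\top=Z'+Z''$, with

$$Z'=K^t\sum_ax_a^{\otimes s}(x_a^{\otimes s})^\top,\qquad Z''=\sum_{a\ne b}\varepsilon_a\varepsilon_b\langle x_a,x_b\rangle^t\,x_a^{\otimes s}(x_b^{\otimes s})^\top .$$

Lemma 9(ii) and (13) give $\mathbb E\|Z'\|\le CK^{r-1}(N+K)$. The products $\varepsilon_a\varepsilon_b$, $a<b$, are orthonormal, and $\mathbb E\langle x_a,x_b\rangle^{2t}\le CK^t$. Hence $\mathbb E\|Z''\|_{\mathrm F}^2\le CN^2K^{2s+t}$. Since $s+t/2\le r-1$, we get $\mathbb E\|Z''\|\le CNK^{r-1}$. This proves (12).

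Use (12) at order $2d$, together with Markov's inequality, (2) and Lemma 9(iii). The result is

$$R_r(E)\ge\frac{cN}{N+K^{d-1/2}\sqrt N+K^d},$$

as required. Applying Theorem 2 and (12) to $\mu/N$ gives the total variation statement for $N\ge K$. For $N<K$ that statement is trivial.

**Upper bounds.** Let $\Phi(x)$ list the multilinear monomials of degree at most $D$. Then $|\Phi(x)|^2=n_D\asymp K^D$. The sum of squares $\sum_a\langle\Phi(x_a),\Phi(x)\rangle^2/n_D^2$ is at least one on $E$ and has mean $N/n_D$. Thus $S_D(E)\le\min(1,N/n_D)$. Taking $D=d$ gives two of the three upper bounds on $R_r(E)$.

The third is a one-sided counterpart of the random-set bound of Alon et al. (2007). We may assume $N\le K^{2d-1}$. Put

$$Y_a(x)=\langle x_a,x\rangle^{2d}/K^d\ge0 .$$

Averaging over either $x_a$ or $x$ gives the same constant $m\le C$, and the second moment is at most $C$. The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathbb Ee^{-\lambda(Y_a(x)-m)}\le e^{C\lambda^2}$ for $\lambda\ge0$. A sum of at most $N$ independent terms $Y_a(x)-m$ is therefore below $-h$ with probability at most $e^{-ch^2/N}$.

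Take $h=C\sqrt{KN}$. A union bound over $2^K+N$ events, conditioning on $x_b$ for those of the second kind, gives

$$\sum_a(Y_a(x)-m)\ge-h\ \text{ for all }x,\qquad \sum_{a\ne b}(Y_a(x_b)-m)\ge-h\ \text{ for all }b .$$

The polynomial $f=h+\sum_a(Y_a-m)$ is then nonnegative on the cube. It has degree at most $2d$ and mean $h$, and it is at least $K^d-m\ge K^d/2$ on $E$. Hence $R_r(E)\le2h/K^d$.

**Lower bound on the moment method.** Let $\Lambda$ be the supremum of $\sum_a|f(x_a)|$ over $f$ of degree at most $D$ with $\mathbb E_Uf^2\le1$. Symmetrization and the contraction inequality give

$$\mathbb E\Lambda\le N+2\,\mathbb E\Big|\sum_a\varepsilon_a\Phi(x_a)\Big|\le N+2\sqrt{Nn_D}.$$

Suppose $\sum_lf_l^2\ge1$ on $E$. Apply the definition of $\Lambda$ to $\sum_l\gamma_lf_l$ and average over independent standard Gaussians $\gamma_l$. This yields

$$\sqrt{2/\pi}\,N\le\Lambda\Big(\mathbb E_U\sum_lf_l^2\Big)^{1/2}.$$

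Thus $S_D(E)\ge(2/\pi)N^2/\Lambda^2$. Markov's inequality for $\Lambda$ completes the proof. □

## D SHARP COMPLETION AT ORDER TWO

**Lemma 10 (Completion of a small measure).** *Let $\nu\ge0$ be a finitely supported measure on $\mathcal B$ with mass $m>0$ and $\int\tilde v\tilde v^\top d\nu\preceq I$. Then $\bar\nu\le(1+C\omega(m))P$ for some $P\in\mathcal U_2$.*

*Proof.* Put $a=\int v\,d\nu$ and $\Sigma=\int vv^\top d\nu$. The hypothesis gives $m\le1$, $|a|\le1$ and $\|\Sigma\|\le1$. Theorem 2 therefore proves the claim when $m$ exceeds any fixed positive constant.

Put $\eta=C_0\omega(m)$, with a large constant $C_0$ chosen below. We may assume that $m$ is small enough that $\eta\le1/8$.

**An exact real-valued complement.** Let $\lambda=(1-4\eta)^2$ and $Q=\Sigma+\lambda aa^\top$. A Schur complement in the hypothesis gives $\Sigma+aa^\top/(1-m)\preceq I$. Hence $0\preceq Q\preceq I$. Also $|a_i|\le m/\sigma$ and $Q_{ii}\le2m/\sigma^2$.

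Put $G=(I-Q)^{1/2}$, draw $y\sim U$, and set $Y=\sqrt\lambda\,Gy-\lambda a$. Then

$$\mathbb EY=-\lambda a,\qquad \mathbb EYY^\top=\lambda(I-\Sigma).\tag{14}$$

Write

$$Y=(1-4\eta)y+\xi,\qquad \xi=-\sqrt\lambda\,(I-G)y-\lambda a.$$

Since $(I-G)^2\preceq Q$, each row of $I-G$ has squared norm at most $2m/\sigma^2$. If $|\xi_i|\le\sigma\eta$, then $Y_i$ lies in the interval $\mathcal C_i=(1-3\eta)\mathcal B_i$. For large $C_0$ we have $|a_i|\le\sigma\eta/2$, and Hoeffding's inequality gives

$$\Pr(Y_i\notin\mathcal C_i)\le2e^{-c\eta^2/m}\le m^4.\tag{15}$$

**Returning to the box.** Define $\psi_i$ by $\psi_i(0)=0$ and

$$\psi_i'(w)=\min\{1,\operatorname{dist}(w,\mathcal C_i)/(\sigma\eta)\}.$$

It vanishes on $\mathcal C_i$, satisfies $|\psi_i(w)|\le|w|$, and has $w-\psi_i(w)\in(1-2\eta)\mathcal B_i$ for every $w$. Put $\zeta_i=\psi_i(Y_i)$. By (14), (15) and Cauchy–Schwarz, $|\mathbb E\zeta_i|\le m^2\le\sigma\eta$. Therefore

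$$Y'=Y-\zeta+\mathbb E\zeta\in\mathcal B,\qquad \mathbb EY'=\mathbb EY .$$

**The covariance error.** Resampling $y_l$ changes $Y_i$ by $G_{il}\delta_l$, where $|\delta_l|\le2/\sigma$. By Taylor's theorem, it changes $\zeta_i$ by

$$\psi_i'(Y_i)G_{il}\delta_l+\varrho_{il},\qquad |\varrho_{il}|\le CG_{il}^2/\eta .$$

The remainder vanishes when the old and new values both lie in $\mathcal C_i$. Hence $\|\varrho_{il}\|_2\le CG_{il}^2m^2/\eta$ by (15). For a unit vector $u$, the Efron–Stein and Minkowski inequalities give

$$\operatorname{Var}\langle u,\zeta\rangle\le C\,\mathbb E\big|G\operatorname{diag}(\psi_i'(Y_i))u\big|^2+\frac{Cm^4}{\eta^2}\sum_l\Big(\sum_i|u_i|G_{il}^2\Big)^2 .$$

The first term is at most $Cm^4$, by $\|G\|\le1$ and (15). The matrix $(G_{il}^2)$ has row and column sums at most one, so the last sum is at most one. Since $\eta^2\ge m$, we obtain $\|\operatorname{Cov}\zeta\|\le Cm^3$. Together with $\|\operatorname{Cov}Y\|\le1$, this gives

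$$\|\mathbb EY'Y'^\top-\mathbb EYY^\top\|\le Cm .$$

**Exact repair.** Let $\mu$ be the sum of $\lambda\bar\nu$ and the rounding of the law of $Y'$. By (14), it has $A_1(\mu)=0$ and $\|A_2(\mu)\|\le Cm$. Its mass is at most $1+m$. Theorem 2 gives $P\in\mathcal U_2$ with

$$\lambda\bar\nu\le\mu\le(1+Cm)P.$$

Finally, $(1+Cm)/\lambda\le1+C\omega(m)$. □

*Proof of Theorem 5.* For $P\in\mathcal U_2$, put $q_t=P(T=t)$ and $v_t=\mathbb E_P[z\mid T=t]$, with $v_t\in\mathcal B^t$ arbitrary when $q_t=0$. Conditional Jensen gives

$$\sum_tq_t\tilde v_t\tilde v_t^\top\preceq\mathbb E_P\tilde z\tilde z^\top=I.$$

Thus $q\in\mathcal S_T$, which also proves the first inequality in (7).

Conversely, apply Lemma 10 to $\nu=\sum_tq_t\delta_{v_t}$. Each $U_{v_t}$ is supported on the subcube $T^{-1}(t)$, so (6) follows.

The set $\mathcal S_T$ is closed under decreasing coordinates toward zero. In (7), we may therefore restrict to $q$ supported on $\{\theta>0\}$. Summing (6) shows that such a $q$ has mass $m\le Cm_\theta$. The function $\omega$ is increasing, and $\omega(m)/\sqrt m$ is decreasing. Hence $\omega(m)\le C\omega(m_\theta)$. Multiplying (6) by $\theta_t$ and summing proves the second inequality in (7). □
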